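# Mixture Denoisers of Every Order for Discrete Diffusion, with Sharp Total Variation Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Discrete diffusion models usually denoise all coordinates independently. Hayakawa et al. (2025) stated that $N$ such steps with exact marginals have total variation error $O(1/N)$, with a constant exponential in the dimension. They proposed mixtures of product distributions as a remedy, but gave no rate in terms of the mixture size. We prove such rates at every order. For any data distribution on $\mathcal S^D$, any factorized forward process with bounded Lipschitz rates, and any $r\ge0$, an explicit mixture with at most $(D|\mathcal S|)^r$ components has total variation error
$$O\big((D/N)^{r+1}\log(|\mathcal S|N)\big).$$
This rate is attained, logarithm included. In particular, the $O(1/N)$ statement for product models is false without a further assumption, such as positivity of the data distribution. The same upper bound holds for the Kullback–Leibler divergence between trajectories. For that criterion, the number of components is optimal among all mixtures, up to a factor depending only on $r$.

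## 1 Introduction

Discrete diffusion models (Austin et al., 2021; Campbell et al., 2022) generate a string in $\mathcal S^D$ by reversing a process that corrupts its coordinates independently. The exact reverse step is a joint distribution on $|\mathcal S|^D$ points. Samplers usually replace it by the product of its marginals, and compensate for the lost correlations by taking many steps.

Hayakawa et al. (2025, Theorem 1) quantified this loss for general factorized forward processes. They stated an $O(1/N)$ total variation bound for $N$ steps and gave an example with error $\Omega(1/N)$. This led them to use mixtures of product distributions as denoisers. Their constant is exponential in $D$, however, and their analysis does not say what a mixture of a given size gains. Later work has much better dimension dependence, but mostly concerns product denoisers, particular noise processes and the Kullback–Leibler (KL) divergence (Section 5).

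In this paper, we replace that theorem by a sharp bound covering product models and mixtures of every order. We make three contributions.

**Upper bound.** We introduce the *prefix mixture* of order $r$, whose latent variable records the first $r$ coordinates that change in a step. Its total variation error is $O((D/N)^{r+1}\log(|\mathcal S|N))$, with explicit constants and no assumption on the data (Theorem 1). The case $r=0$ is the usual product model. The main tool bounds the output error *linearly* in trajectory KL divergences, where Pinsker's inequality would give a square root (Proposition 1).

**Sharpness.** For each $r$, the bound is attained simultaneously in $D$, $|\mathcal S|$ and $N$ over a wide range. Already for $D=|\mathcal S|=2$, a fixed distribution makes the product model err by $\Omega(\log N/N)$, which corrects the earlier statement (Theorem 2).

**Optimal mixture size.** For masked diffusion, a trajectory divergence of $o(N^{-r})$ requires $\Omega_r((D|\mathcal S|)^r)$ components, however they are chosen. For large alphabets, no mixture as small as ours improves on its worst-case trajectory divergence by more than a constant factor (Theorem 3).

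Section 2 fixes the setting, Section 3 defines the model, and Section 4 states the results. Sections 5 and 6 discuss related work and limitations. Complete proofs are in the appendices.

## 2 Preliminaries

### 2.1 Discrete diffusion models

Let $\mathcal S$ be a finite set with $|\mathcal S|\ge2$, and let $q_0$ be a distribution on $\mathcal S^D$. The forward process starts from $q_0$ and runs an independent Markov chain in each coordinate for $t\in[0,1]$. Coordinate $d$ jumps from $a$ to $b$ at rate $Q_t^d(b,a)$.

**Assumption 1.** For all $d$, $a$, $s$ and $t$,
$$\sum_{b\ne a}Q_t^d(b,a)\le\Lambda,\qquad \sum_{b\ne a}|Q_t^d(b,a)-Q_s^d(b,a)|\le\kappa|t-s|.$$

Hayakawa et al. assume continuously differentiable rates, which implies Assumption 1. A horizon $T$ is covered by replacing $(\Lambda,\kappa)$ with $(\Lambda T,\kappa T^2)$. We need neither reversibility, irreducibility nor time homogeneity.

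Let $X_n$ be the state at time $n/N$, let $q_n$ be its law, and let $q_{n-1|n}$ be the conditional law of $X_{n-1}$ given $X_n$. Write $\mathbb Q$ for the law of $(X_0,\dots,X_N)$. Superscripts select coordinates, as in $x^d$, $x^{\le j}$ and $x^{\setminus d}$.

A sampler starts from $q_N$ and applies denoisers $p_{n-1|n}$ for $n=N,\dots,1$. Write $\mathbb P$ for its trajectory law and $p_n$ for its marginals. We study the *output error* $d_{\rm TV}(q_0,p_0)$ and the *trajectory divergence*
$$D_{\rm KL}(\mathbb Q\|\mathbb P)=\sum_{n=1}^N\mathbb E_{\mathbb Q}\,D_{\rm KL}\big(q_{n-1|n}(\cdot|X_n)\,\|\,p_{n-1|n}(\cdot|X_n)\big).\tag{1}$$
The latter equals the negative evidence lower bound minus the entropy of the data.

### 2.2 Product models and mixture models

The *product model* is the denoiser $\prod_d q^d_{n-1|n}(y^d|x)$ built from the exact marginals. Its use is also called analytical sampling or Tweedie $\tau$-leaping. A denoiser is a *$K$-mixture* if, for each $x$, it is a convex combination of at most $K$ product distributions. Weights and components may depend on $n$ and $x$.

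Dependence among coordinates is measured by the conditional total correlation
$${\rm TC}(Y|W)=\sum_dH(Y^d|W)-H(Y|W)=\sum_d I(Y^d;Y^{<d}|W).$$
Logarithms are natural unless a base is shown.

## 3 Prefix mixtures for capturing dimensional correlations

Fix $0\le r\le D-1$. For $x,y\in\mathcal S^D$, let $J$ be the least $j\ge0$ such that $x^{\le j}$ and $y^{\le j}$ differ in $r$ places. Put $J=D$ if there is no such $j$. Define $\lambda(y,x)=y^{\le J}$ and $\lambda_n=\lambda(X_{n-1},X_n)$. The *prefix mixture of order $r$* is
$$p_{n-1|n}(y|x)=\sum_z\mathbb Q(\lambda_n=z\mid X_n=x)\prod_{d=1}^D\mathbb Q(X_{n-1}^d=y^d\mid\lambda_n=z,\ X_n=x).\tag{2}$$
Where $q_n(x)=0$, the denoiser may be defined arbitrarily. None of our results depends on this choice.

To sample from (2), draw $y^1,y^2,\dots$ from their exact conditional laws until $r$ of them differ from $x$. Then draw all remaining coordinates independently, given $x$ and this prefix.

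The model has the exact one-dimensional marginals, and $r=0$ gives the product model. Padding a prefix with the remaining entries of $x$ is an injection into the Hamming ball of radius $r$ around $x$. The number of components is therefore at most
$$K_r:=\sum_{j=0}^r\binom Dj(|\mathcal S|-1)^j\le\big(1+D(|\mathcal S|-1)\big)^r\le(D|\mathcal S|)^r.$$
If $z$ is a possible prefix of length $j$, then $\lambda(y,x)=z$ holds exactly when $y^{\le j}=z$. Hence the components have disjoint supports.

The latent variable is a function of the training pair $(X_{n-1},X_n)$. Both the weights and the components can thus be fitted by ordinary cross-entropy losses.

## 4 Theoretical analysis

Section 4.1 gives the upper bound. Section 4.2 shows that it is exact for prefix mixtures, and Section 4.3 compares prefix mixtures with all other mixtures.

### 4.1 Prefix mixtures converge at order $r+1$

**Theorem 1 (Convergence at every order).** *Under Assumption 1, let $q_0$ be arbitrary, $N\ge1$ and $0\le r\le D-1$. Put $\Gamma=6+2\Lambda+4\Lambda^2+2\kappa$ and*
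$$\varepsilon=\Gamma\Lambda^r\binom D{r+1}\frac{\log(|\mathcal S|N)}{N^{r+1}}.$$
*The sampler (2) satisfies*
$$D_{\rm KL}(\mathbb Q\|\mathbb P)\le\varepsilon\qquad\text{and}\qquad d_{\rm TV}(q_0,p_0)\le54\,\varepsilon.$$
*If $q_0$ has full support and $q_0(x^d|x^{\setminus d})\ge\gamma>0$ for all $x$ and $d$, both bounds also hold with $\log(|\mathcal S|N)$ replaced by $\Lambda+\log(3/\gamma)$.*

For fixed $\Lambda$ and $\kappa$, the product model thus reaches total variation error $\delta$ in $\widetilde O(D/\delta)$ steps. The mixture of order $r$ needs $\widetilde O(D/\delta^{1/(r+1)})$ steps.

Pinsker's inequality would give only $\sqrt{\varepsilon/2}$ for the output error, halving the order. The next result avoids this loss. Let $\Phi(\nu)$ be the trajectory divergence of (2) when the data law is $\nu$ and the denoisers are built for $\nu$. The forward process, $N$ and $r$ are kept fixed.

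**Proposition 1 (Output error is linear in trajectory divergence).** *For every $q_0$,*
$$d_{\rm TV}(q_0,p_0)\le54\max\big\{\Phi(\nu):\ \nu\propto(1+\theta\mathbf 1_B)\,q_0,\ B\subset\mathcal S^D,\ \theta\in\{0,1,2\}\big\}.$$

*Proof of Theorem 1 (sketch).* By Proposition 1, it suffices to bound $\Phi(\nu)$ uniformly in $\nu$. Coordinate $d$ is drawn from a marginal only after $r$ earlier coordinates have changed. This gives
$$\Phi(\nu)\le\sum_d\binom{d-1}r\Big(\frac\Lambda N\Big)^r\sum_nI(X^d_{n-1};X^{\setminus d}_{n-1}\mid X_n).$$
Summation by parts turns the inner sum into boundary terms and second differences of the entropy of a single Markov chain. Concavity and continuity of entropy bound it by $\Gamma\log(|\mathcal S|N)/N$. See Appendices B.1 and B.2. ∎

The bound is stable under learning errors, measured along the true forward process.

**Corollary 1 (Learned denoisers).** *Let $\hat p_0$ be the output law of arbitrary denoisers $\hat p_{n-1|n}$ started from $\hat p_N$. With $p_{n-1|n}$ as in (2), put*
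$$\mathcal E=\sum_n\mathbb E_{\mathbb Q}D_{\rm KL}\big(p_{n-1|n}(\cdot|X_n)\,\|\,\hat p_{n-1|n}(\cdot|X_n)\big).$$
*Then $d_{\rm TV}(q_0,\hat p_0)\le62\,\varepsilon+\sqrt{\mathcal E}+d_{\rm TV}(q_N,\hat p_N)$.*

### 4.2 The rate is exact, including the logarithm

All our lower bounds use the *absorbing process*, in which every symbol other than a distinguished $*\in\mathcal S$ jumps to $*$ at rate one. Here $\Lambda=1$ and $\kappa=0$.

**Theorem 2 (Matching lower bound on the output error).** *Consider the absorbing process and the sampler (2).*

*(a) For $D=|\mathcal S|=2$ and $r=0$, there is a fixed $q_0$ such that, for all $N$,*
$$d_{\rm TV}(q_0,p_0)\ge\frac{\log N}{140N}.$$

*(b) For each $r\ge0$ there is $c_r>0$ such that, whenever $N\ge D\ge2r+3$ and $|\mathcal S|\le2^{D/2}$,*
$$\sup_{q_0}d_{\rm TV}(q_0,p_0)\ge c_r\min\big\{1,\ (D/N)^{r+1}\log(|\mathcal S|N)\big\}.$$

The proof is in Appendix B.4. The examples producing $\log N$ allow the symbol $*$ to occur in the data, while those producing $\log|\mathcal S|$ do not.

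Part (a) satisfies the hypotheses of Theorem 3 of Hayakawa et al. (2025), the formal version of their Theorem 1, and contradicts its bound $C/N$. The gap is in the proof of their Lemma 1, which treats the reverse rates as bounded. In our example, the error of step $n$ from the state $**$ has order $n^{-2}$, whereas that lemma would give $O(1/(nN))$. For data of full support their rate is correct, and the last part of Theorem 1 recovers it.

### 4.3 Smaller mixtures cannot reach the same order

A lower bound for arbitrary mixtures has to measure how well they approximate the reverse process. Otherwise $D$ product steps, each drawing one coordinate by the chain rule, would already give zero output error. We therefore let $\mathcal G(K,N;q_0)$ be the infimum of (1) over all $K$-mixture denoisers.

**Theorem 3 (Lower bounds for all mixtures).** *Consider masked diffusion, that is, the absorbing process with data in $(\mathcal S\setminus\{*\})^D$. Put $V=|\mathcal S|-1$.*

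*(a) Let $1\le r\le D-1$ and $K(DV+1)<\binom D{r+1}(V-1)^{r+1}$. For Lebesgue-almost every $q_0$ there is $c>0$ such that $\mathcal G(K,N;q_0)\ge cN^{-r}$ for all $N\ge2$.*

*(b) Let $V\ge D$ be a prime power, $N\ge D\ge r+2$ and $K\le V^{r+1/2}$. Then, for some $c_r>0$ depending only on $r$,*
$$\sup_{q_0}\mathcal G(K,N;q_0)\ge c_r(D/N)^{r+1}\log V.$$

The proof is in Appendix B.5. Together with Theorem 1, it has two consequences.

- For $V\ge2$, the least $K$ with $\mathcal G(K,N;q_0)=o(N^{-r})$ for all $q_0$ is $\Theta_r((D|\mathcal S|)^r)$.
- In the setting of (b), suppose that $V\ge\max\{N,(D+1)^{2r}\}$. Then $K_r\le V^{r+1/2}$, so
$$\sup_{q_0}\mathcal G(K_r,N;q_0)=\Theta_r\big((D/N)^{r+1}\log|\mathcal S|\big).$$
The prefix mixture attains this minimax rate.

## 5 Related work

**Convergence of product denoisers.** Campbell et al. (2022) bound the total variation error of $\tau$-leaping under boundedness assumptions, and Liang et al. (2025) give KL bounds that include Tweedie $\tau$-leaping. For masked diffusion, information-theoretic KL bounds are due to Li and Cai (2025), Chen et al. (2025), and Lavenant and Zanella (2025). Dmitriev et al. (2026a) obtain KL error $\widetilde O(D/N)$ for $\tau$-leaping with uniform noise. Dmitriev et al. (2026b) replace $D$ by the dual total correlation for the product model with uniform or remasking noise, and Wainwright (2026) treats product-reference processes.

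These KL bounds decay as $1/N$, and so give $N^{-1/2}$ in total variation. The adaptive ones can be better than ours for weakly dependent data and moderate $N$. Expressing discretization error through the information between one coordinate and the others at two times, as we do in Lemma 3, appears in Dmitriev et al. (2026b).

**Direct total variation bounds.** Liang et al. (2026a) avoid Pinsker's inequality for the Euler sampler in masked diffusion. Kan et al. (2026) allow general rates and bound the error by the square root of a score loss. For Gaussian diffusion, a first-order total variation rate is due to Li and Yan (2025). Aghapour and Bayraktar (2026) use a one-sided bound on a log density ratio in that setting, and our proof of Proposition 1 starts in a similar way. We have not seen its main step, the comparison with tilted data laws, elsewhere.

**Correlated denoisers and higher accuracy.** Mixture denoisers for discrete diffusion were proposed by Hayakawa et al. (2025). Li et al. (2026) and Kim and Sung (2026) use probabilistic circuits and tensor trains instead. Ahmed et al. (2026) prove lower bounds for approximating one distribution by a mixture. The proof of Theorem 3(b) shares their device of drawing the component from its posterior. It also uses Reed–Solomon codes, which Chen et al. (2025) used as hard instances.

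Conditioning on a few coordinates to weaken correlations is the idea of the pinning lemma (Montanari, 2008; Raghavendra and Tan, 2012). Our construction pins the coordinates that change. For particular noise processes, higher accuracy can also be obtained from extra score evaluations (Ren et al., 2025; Wan et al., 2026; Liang et al., 2026b).

## 6 Conclusion

For every factorized forward process with bounded Lipschitz rates, mixtures with $(D|\mathcal S|)^r$ components have error $O((D/N)^{r+1}\log(|\mathcal S|N))$. This rate is exact for our construction, including the usual product model.

Three limitations remain. Our bounds concern the uniform time grid and do not adapt to structure in the data. The optimality among all mixtures concerns the trajectory divergence, and smaller mixtures can do better in output error alone. Finally, we count steps and components rather than network evaluations, and drawing the latent prefix has a cost of its own.

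## A Standard inequalities

**Divergence.** Put $g(a,b)=a\log(a/b)-a+b$, so that $D_{\rm KL}(q\|p)=\sum_xg(q(x),p(x))$. Taylor's theorem in $a$ gives, for $a\ge0$ and $b>0$,
$$g(a,b)\ge\frac{(a-b)^2}{2\max\{a,b\}}.\tag{3}$$
We also use Pinsker's inequality and the Hellinger bound $D_{\rm KL}(q\|p)\ge\sum_x(\sqrt{q(x)}-\sqrt{p(x)})^2$.

**Continuity of entropy.** Let $\mu,\mu'$ be laws on $\mathcal S$ at total variation distance $\delta$. Fano's inequality for a maximal coupling gives $|H(\mu)-H(\mu')|\le\delta\log(e|\mathcal S|/\delta)$. Since $\delta\log(\beta/\delta)\le\beta-\delta$, we obtain
$$|H(\mu)-H(\mu')|\le\delta\log(|\mathcal S|/\beta)+\beta\qquad(0<\beta\le1).\tag{4}$$
If both laws are at least $e^{-L}$ everywhere, then $H(\mu')-H(\mu)\le\sum_a(\mu'(a)-\mu(a))\log(1/\mu(a))$ and symmetry give
$$|H(\mu)-H(\mu')|\le\delta L.\tag{5}$$

**Negative association** (Dubhashi and Ranjan, 1998). Throw balls independently into bins. If each $f_n\ge0$ is a nonincreasing function of the set of balls in bin $n$, then
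$$\mathbb E\prod_nf_n\le\prod_n\mathbb Ef_n.\tag{6}$$

## B Proofs

### B.1 Proof of Proposition 1

For random variables on a finite probability space with law $P$, write
$$i(U;V|W)=\log\frac{P(U,V|W)}{P(U|W)P(V|W)}.$$

**Lemma 1.** *Let $B$ be any event, and let $I_\theta$ be $I(U;V|W)$ under the probability proportional to $(1+\theta\mathbf 1_B)P$. Then*
$$\mathbb E[\mathbf 1_B\,i(U;V|W)]\le I_0+32I_1+21I_2.$$

*Proof.* All sums run over the triples $(u,v,w)$ with $P(u,w)P(v,w)>0$. For such a triple, put
$$a=P(u,v,w),\qquad b=\frac{P(u,w)P(v,w)}{P(w)},\qquad m=\max\{a,b\}.$$
Let $\alpha,\alpha_1,\alpha_2,\alpha_3$ be the conditional probabilities of $B$ given $(u,v,w)$, $(u,w)$, $(v,w)$ and $w$, respectively. Take $\alpha=0$ if $a=0$. Put $\beta=\alpha_1+\alpha_2-\alpha_3$.

The arrays $a$ and $b$ have the same $(u,w)$-marginals and the same $(v,w)$-marginals. Thus $\sum\beta(a-b)=0$, and
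$$\mathbb E[\mathbf 1_Bi]=\sum\alpha\,g(a,b)+\sum\alpha(a-b)\le I_0+\sum(\alpha-\beta)(a-b).\tag{7}$$

Under the unnormalized measure $(1+\theta\mathbf 1_B)P$ with $\theta\ge0$, the two arrays become
$$a_\theta=a(1+\theta\alpha),\qquad b_\theta=b\,\frac{(1+\theta\alpha_1)(1+\theta\alpha_2)}{1+\theta\alpha_3}.$$
By homogeneity, $\sum g(a_\theta,b_\theta)=(1+\theta P(B))I_\theta\le(1+\theta)I_\theta$.

The function $f(\theta)=(1+\theta\alpha_3)(a_\theta-b_\theta)$ is a polynomial of degree at most two. It has $f(0)=a-b$ and $f'(0)=a(\alpha+\alpha_3)-b(\alpha_1+\alpha_2)$. Therefore
$$a(\alpha-\beta)=f'(0)-(\alpha_1+\alpha_2)f(0),\qquad b(\alpha-\beta)=f'(0)-(\alpha+\alpha_3)f(0).$$
Multiplying by $f(0)$ shows that $m(\alpha-\beta)(a-b)\le f(0)f'(0)$, whichever of $a,b$ equals $m$. Every quadratic satisfies $f'(0)=-\frac32f(0)+2f(1)-\frac12f(2)$, so $f(0)f'(0)\le f(1)^2+f(2)^2/8$. Hence
$$(\alpha-\beta)(a-b)\le\frac{f(1)^2}m+\frac{f(2)^2}{8m}.\tag{8}$$

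Finally, $(1+\theta\alpha_3)\max\{a_\theta,b_\theta\}\le(1+\theta)^2m$. With (3), this gives
$$\sum\frac{f(\theta)^2}m\le(1+\theta)^3\sum\frac{(a_\theta-b_\theta)^2}{\max\{a_\theta,b_\theta\}}\le2(1+\theta)^4I_\theta.$$
Substituting into (8) and (7) yields $I_0+32I_1+\frac{81}4I_2$. ∎

*Proof of Proposition 1.* The components of (2) have disjoint supports, and their weights are exact. On the support of $\mathbb Q$ we therefore have
$$\mathcal L:=\log\frac{\mathbb Q}{\mathbb P}=\sum_n\log\frac{\mathbb Q(X_{n-1}|\lambda_n,X_n)}{\prod_d\mathbb Q(X_{n-1}^d|\lambda_n,X_n)}=\sum_{n,d}i(X_{n-1}^d;X_{n-1}^{<d}\mid\lambda_n,X_n).$$
The same identity holds for any data law $\nu$, so
$$\Phi(\nu)=\sum_n{\rm TC}_\nu(X_{n-1}\mid\lambda_n,X_n).\tag{9}$$

Choose $B$ with $d_{\rm TV}(q_0,p_0)=q_0(B)-p_0(B)$. Then
$$p_0(B)\ge\mathbb E_{\mathbb Q}[\mathbf 1_B(X_0)e^{-\mathcal L}]\ge q_0(B)-\mathbb E_{\mathbb Q}[\mathbf 1_B(X_0)\mathcal L].$$
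Tilting $\mathbb Q$ by $1+\theta\mathbf 1_B(X_0)$ gives exactly the forward process started from $\nu_\theta\propto(1+\theta\mathbf 1_B)q_0$. The map $\lambda$ does not depend on the data law. Applying Lemma 1 to every term of $\mathcal L$ and using (9), we obtain
$$d_{\rm TV}(q_0,p_0)\le\Phi(\nu_0)+32\Phi(\nu_1)+21\Phi(\nu_2).\qquad∎$$

### B.2 Proof of Theorem 1

Let the forward process start from an arbitrary law $\nu$, and put
$$\iota_{n,d}=I(X^d_{n-1};X^{\setminus d}_{n-1}\mid X_n).$$

**Lemma 2.** *For each $n$,*
$${\rm TC}(X_{n-1}\mid\lambda_n,X_n)\le(\Lambda/N)^r\sum_{d=1}^D\binom{d-1}r\iota_{n,d}.$$

*Proof.* Write $Y=X_{n-1}$ and $X=X_n$. For $0\le j<D$, the chain rule gives
$${\rm TC}(Y^{>j}\mid Y^{\le j},X)=\sum_{d>j}I(Y^d;Y^{j+1},\dots,Y^{d-1}\mid Y^{\le j},X)\le\sum_{d>j}\iota_{n,d}.\tag{10}$$
The case $j=0$ proves the lemma for $r=0$.

Let $r\ge1$. Since the forward kernel factorizes, the law of $Y^{>j}$ given $(Y^{\le j},X)$ depends only on $(Y^{\le j},X^{>j})$. Let $\tau_j\ge0$ be the total correlation of this conditional law. Its expectation is the left side of (10).

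On $\{J=j\}$, conditioning on $(\lambda_n,X)$ is the same as conditioning on $(Y^{\le j},X)$. The event $J=D$ contributes nothing. Thus
$${\rm TC}(Y\mid\lambda_n,X)=\sum_{j=r}^{D-1}\mathbb E[\mathbf 1_{\{J=j\}}\tau_j].$$
Given $(Y,X^{>j})$, the first $j$ coordinates change independently, each with probability at most $\Lambda/N$. For $j<D$, the event $J=j$ requires a change at $j$ and at $r-1$ earlier coordinates. As $\tau_j$ is a function of $(Y,X^{>j})$,
$$\mathbb E[\mathbf 1_{\{J=j\}}\tau_j]\le\binom{j-1}{r-1}(\Lambda/N)^r\,\mathbb E\tau_j.$$
Now use (10) and $\sum_{j=r}^{d-1}\binom{j-1}{r-1}=\binom{d-1}r$. ∎

**Lemma 3.** *For each $d$,*
$$\sum_{n=1}^N\iota_{n,d}\le\frac{\Gamma\log(|\mathcal S|N)}N.$$
*If $\nu$ has full support and $\nu(x^d|x^{\setminus d})\ge\gamma'$ for all $x$, the logarithm can be replaced by $\Lambda+\log(1/\gamma')$.*

*Proof.* Put $E(k,m)=H(X_k^d\mid X_m^{\setminus d})$. For $m\in\{n-1,n\}$, the variable $X_n^d$ is independent of $X_m^{\setminus d}$ given $X_{n-1}^d$. Hence
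$$H(X_{n-1}^d\mid X_n^d,X_m^{\setminus d})=E(n-1,m)+H(X_n^d|X_{n-1}^d)-E(n,m).$$
Moreover, $X_n^{\setminus d}$ is independent of $(X_{n-1}^d,X_n^d)$ given $X_{n-1}^{\setminus d}$. So $\iota_{n,d}$ is the displayed entropy for $m=n$ minus that for $m=n-1$:
$$\iota_{n,d}=E(n-1,n)-E(n,n)+E(n,n-1)-E(n-1,n-1).$$
Summing and grouping by the second argument gives
$$\begin{aligned}\sum_n\iota_{n,d}={}&[E(1,0)-E(0,0)]+[E(N-1,N)-E(N,N)]\\&+\sum_{m=1}^{N-1}[E(m-1,m)+E(m+1,m)-2E(m,m)].\end{aligned}\tag{11}$$

In each bracket, condition on the value of the corresponding $X_m^{\setminus d}$. The noise in coordinate $d$ is independent of the data and of the other coordinates. The conditional law $\mu_t$ of coordinate $d$ at time $t$ therefore solves $\dot\mu_t=Q_t^d\mu_t$ on all of $[0,1]$. Assumption 1 gives
$$\|\dot\mu_t\|_1\le2\Lambda,\qquad\|\dot\mu_t-\dot\mu_s\|_1\le(4\Lambda^2+2\kappa)|t-s|.$$
With $h=1/N$ and $\bar\mu_t=(\mu_{t-h}+\mu_{t+h})/2$, it follows that
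$$d_{\rm TV}(\mu_t,\mu_{t+h})\le\Lambda h,\qquad d_{\rm TV}(\bar\mu_t,\mu_t)\le(\Lambda^2+\kappa/2)h^2.$$

By (4) with $\beta=h$, each of the first two brackets in (11) is at most $h(\Lambda\log(|\mathcal S|N)+1)$. For the others, concavity of entropy and (4) with $\beta=h^2$ give
$$\begin{aligned}H(\mu_{t-h})+H(\mu_{t+h})-2H(\mu_t)&\le2\big(H(\bar\mu_t)-H(\mu_t)\big)\\&\le h^2\big((2\Lambda^2+\kappa)\log(|\mathcal S|N^2)+2\big).\end{aligned}$$
Thus (11) is at most $h\big((2\Lambda+4\Lambda^2+2\kappa)\log(|\mathcal S|N)+4\big)$. Since $4\le6\log2$, the first claim follows.

For the second claim, $\mu_0$ is an average of the laws $\nu(\cdot|x^{\setminus d})$. Hence $\mu_t\ge e^{-\Lambda}\gamma'$ everywhere, and we can use (5) in place of (4). ∎

*Proof of Theorem 1.* Combine (9), Lemmas 2 and 3, and $\sum_d\binom{d-1}r=\binom D{r+1}$. This gives $\Phi(\nu)\le\varepsilon$ for every $\nu$, and Proposition 1 gives the total variation bound. If the one-coordinate conditionals of $q_0$ are at least $\gamma$, those of each tilt in Proposition 1 are at least $\gamma/3$. The second part of Lemma 3 then gives the last assertion. ∎

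### B.3 Proof of Corollary 1

Changing the initial law changes the output by at most $d_{\rm TV}(q_N,\hat p_N)$, so assume $\hat p_N=q_N$. Let $\hat{\mathbb P}$ be the learned trajectory law.

Call $(x_n,\dots,x_N)$ *good* if $\mathbb P(x_k,\dots,x_N)\le2\mathbb Q(x_k,\dots,x_N)$ for every $k\ge n$. Let $F$ be the set of full trajectories that are not good. Splitting $F$ according to the first violation during sampling gives $\mathbb P(F)\ge2\mathbb Q(F)$. By data processing and (3),
$$\varepsilon\ge D_{\rm KL}(\mathbb Q\|\mathbb P)\ge\mathbb P(F)/8.$$

Let $\mathbb P'$ use the learned denoiser while its history is good, and (2) afterwards. The chain rule gives $D_{\rm KL}(\mathbb P\|\mathbb P')\le2\mathcal E$. Since $\mathbb P'$ and $\hat{\mathbb P}$ agree outside $F$,
$$d_{\rm TV}(\mathbb P,\hat{\mathbb P})=\sum(\mathbb P-\hat{\mathbb P})_+\le\mathbb P(F)+d_{\rm TV}(\mathbb P,\mathbb P')\le8\varepsilon+\sqrt{\mathcal E}.$$
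Adding the bound of Theorem 1 completes the proof. ∎

### B.4 Proof of Theorem 2

Fix a symbol $0\ne*$. Put $m_n=1-e^{-n/N}$ and $\pi_n=m_n-m_{n-1}$. A symbol other than $*$ is absorbed during step $n$ with probability $\pi_n$. We have
$$\frac1{eN}\le\pi_n\le\frac1N,\qquad\text{and}\qquad(1-\pi_n)^{D-1}\ge\frac1e\quad\text{if }N\ge D.\tag{12}$$

**Lemma 4.** *Let $D=2$ and $0<\eta\le1/5$, and set $q_0(00)=\eta$ and $q_0(0*)=q_0(*0)=(1-\eta)/2$. Start from $q_N$. Use the product denoiser at the steps in a set $A$, and the exact denoiser at all other steps. Then*
$$p_0(00)\ge\eta+\frac1{140N}\sum_{n\in A}\frac1n.$$

*Proof.* From a state other than $**$, at most one coordinate is random. There the two denoisers agree, and neither can move to $**$. From $**$, the product denoiser minus the exact one is
$$\zeta_n(\delta_{00}+\delta_{**}-\delta_{0*}-\delta_{*0}),$$
where $-\zeta_n$ is the determinant of the $2\times2$ table $q_{n-1|n}(\cdot|**)$.

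Viewing $q_0$ as a $2\times2$ table, we have $q_{n-1|n}(\cdot|**)=Mq_0M^\top/q_n(**)$. Here $M(b,a)=\mathbb Q(X^1_{n-1}=b,X_n^1=*\mid X_0^1=a)$ is triangular with diagonal $(\pi_n,1)$. Therefore
$$\zeta_n=\frac{\pi_n^2(1-\eta)^2}{4q_n(**)^2},\qquad q_n(**)=(1-\eta)m_n+\eta m_n^2\le\frac nN.$$
Since $\zeta_n>0$, backward induction gives $p_n(**)\ge q_n(**)$.

Put $\varphi_0=\mathbf 1_{\{00\}}$ and $\varphi_n(x)=\mathbb Q(X_0=00\mid X_n=x)$ for $n\ge1$. Then $\varphi_n(00)=1$ and
$$\varphi_n(0*)=\varphi_n(*0)=\frac{\eta m_n}{\eta m_n+(1-\eta)/2}\le\frac13.$$
The mean of $\varphi_{n-1}$ under $q_{n-1|n}(\cdot|x)$ is $\varphi_n(x)$. So $\mathbb E_{p_{n-1}}\varphi_{n-1}-\mathbb E_{p_n}\varphi_n$ vanishes for $n\notin A$. For $n\in A$ it is at least
$$\frac{q_n(**)\,\zeta_n}3\ge\frac4{75e^2Nn}\ge\frac1{140Nn}.$$
Sum over $n$ and use $\mathbb E_{p_N}\varphi_N=\eta$. ∎

Part (a) follows by taking $\eta=1/5$ and $A=\{1,\dots,N\}$. Every state has positive probability for $n\ge1$, so no convention at null states is involved.

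*Proof of part (b).* Let the first $\lfloor D/2\rfloor$ coordinates be *dummies*, equal to $0$ in the data. They are independent of one another and of everything else, so the sampler reproduces their trajectories exactly.

Call a step *active* if at least $r$ dummies are revealed in it, and let $A$ be the set of active steps. In an active step, all other coordinates are drawn from the product model. By (12), each step is active with probability at least
$$\rho:=e^{-1}\binom{\lfloor D/2\rfloor}r(eN)^{-r}=\Omega_r\big((D/N)^r\big).$$
By (6), for any $w_1,\dots,w_N\in[0,1]$,
$$\mathbb E\exp\Big(-\sum_{n\in A}w_n\Big)\le\prod_n\big(1-\rho(1-e^{-w_n})\big)\le\exp\Big(-\frac\rho2\sum_nw_n\Big).\tag{13}$$
We fill the other $D_1=\lceil D/2\rceil$ coordinates in two ways. Leftover coordinates are set to $0$ and placed last.

*The factor $\log N$.* Use $k=\lfloor D_1/2\rfloor\ge D/6$ consecutive independent pairs, each distributed as in Lemma 4. If the prefix ends before a pair, that pair receives its product denoiser. Otherwise its second coordinate is drawn given its first, so it receives its exact denoiser. The evolution of earlier coordinates does not depend on this pair.

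Given the trajectories of all earlier coordinates, each pair therefore follows the sampler of Lemma 4, with a set of product steps containing $A$. Given the dummies, the probability that no pair ends at $00$ is thus at most $\exp(-\sum_{n\in A}w_n)$, where $w_n=k/(140Nn)\le1$. Under the data law, some pair equals $00$ with probability at most $k\eta$. Applying (13) and letting $\eta\to0$ gives
$$\sup_{q_0}d_{\rm TV}(q_0,p_0)\ge1-\exp\Big(-\frac{\rho k\log N}{280N}\Big).\tag{14}$$

*The factor $\log|\mathcal S|$.* For $|\mathcal S|=2$, (14) suffices. Otherwise put $b=\lfloor\log_2(|\mathcal S|-1)\rfloor$, so that $1\le b\le D_1-1$. Arrange the coordinates in $\lfloor D_1/(b+1)\rfloor$ disjoint cliques of size $b+1$. The number $\ell$ of edges satisfies $Db/8\le\ell\le D^2$.

Give each edge an independent fair bit. Let each vertex encode its $b$ incident bits as a symbol other than $*$. Call a state *consistent* if its revealed symbols agree with a string in the support of this law. Run the sampler until it first becomes inconsistent.

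No data symbol is $*$. Each masked coordinate is therefore revealed at step $n$ with probability $\pi_n/m_n$, independently of all other choices. So the reveal steps are independent and can be drawn in advance.

Say that a step has a *collision* if it reveals both ends of some edge. Consider the disjoint events that it reveals exactly the two ends of a given edge and no other vertex. By (12), a collision has probability at least $w:=\ell/(e^3N^2)\le1$ at each step. By (6), given $A$, the probability of no active collision is at most $e^{-w|A|}$.

At the first active collision, suppose that the state is still consistent. The bit of a colliding edge has not been revealed, so its two copies are drawn as independent fair bits. They disagree with probability $1/2$. By (13), the sampler becomes inconsistent with probability at least
$$\frac12\Big(1-\exp\Big(-\frac{\rho Db}{16e^3N}\Big)\Big).\tag{15}$$

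To avoid null states, mix the law of the clique coordinates with weight $\eta$ of the uniform law on strings without $*$. As $\eta\to0$, the initial law and the denoisers at consistent states converge to the unperturbed ones. So does the probability of becoming inconsistent. For $\eta>0$, the sampler visits only states of positive probability and never alters a revealed symbol. An inconsistency then persists to the output, while inconsistent strings have data probability at most $\eta$. Hence (15) is also a lower bound on $\sup_{q_0}d_{\rm TV}(q_0,p_0)$.

Taking the larger of (14) and (15) proves (b). ∎

### B.5 Proof of Theorem 3

*Part (a).* Let $\mathcal I$ be the set of states with exactly $r+1$ revealed coordinates. For $y\in\mathcal I$, let $v_y$ be the $q_0$-probability of agreeing with $y$ on those coordinates.

The linear map $q_0\mapsto v$ has rank at least $\binom D{r+1}(V-1)^{r+1}$. Indeed, take the $y$ whose revealed symbols avoid one fixed data symbol $0$. Their agreement indicators are distinct elements of the tensor basis generated by $\{1\}\cup\{\mathbf 1_a:a\ne0,*\}$.

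Let $\mathcal C\subset\mathbb R^{\mathcal I}$ be the closure of the set of restrictions to $\mathcal I$ of nonnegative multiples of $K$-mixtures. That set is the image of a semialgebraic subset of $\mathbb R^{K(DV+1)}$ under a polynomial map. Neither polynomial maps nor closure increase the dimension of a semialgebraic set (Bochnak et al., 1998, Section 2.8). So $\mathcal C$ is a closed cone whose dimension is smaller than the rank above.

It follows that $v\notin\mathcal C$ for almost every $q_0$. For such $q_0$,
$$c_0:=\inf_{w\in\mathcal C}\sum_{y\in\mathcal I}(\sqrt{v_y}-\sqrt{w_y})^2>0.$$

The fully masked state has probability $m_n^D$ at step $n$. From it, the exact denoiser assigns to $y\in\mathcal I$ the probability $m_n^{-D}\pi_n^{r+1}m_{n-1}^{D-r-1}v_y$. Keep only this state in (1), and apply the Hellinger bound on $\mathcal I$. Since $\mathcal C$ is a cone,
$$\mathcal G(K,N;q_0)\ge c_0\sum_n\pi_n^{r+1}m_{n-1}^{D-r-1}.$$
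For $N\ge2$, at least $N/3$ indices satisfy $m_{n-1}\ge1-e^{-1/2}$. The claim now follows from (12).

*Part (b).* Identify $\mathcal S\setminus\{*\}$ with the field of order $V$. For $1\le k\le D$, let $q^{(k)}$ be the law of the values, at $D$ distinct points, of a uniform polynomial of degree less than $k$. Any $k$ coordinates are independent and uniform, and they determine all the others.

Put $\ell=r+1$. Fix a state $x$ with $k-\ell$ revealed coordinates and a set $A$ of $\ell+1$ masked ones. Condition the exact denoiser and a $K$-mixture on revealing exactly $A$ and leaving all other coordinates unchanged. This event is a product set, so the conditioned model $p$ is again a $K$-mixture. If the model gives the event probability zero, (1) is infinite and there is nothing to prove.

Let $Y$ be the newly revealed symbols under the exact conditional law. Then $H(Y)=\ell\log V$, and any $\ell$ of its $\ell+1$ coordinates determine $Y$. We may assume that $p$ is positive on the support of $Y$.

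Draw a component label $Z$ from the posterior of $p$ given $Y$. Attaching the same conditional law of $Z$ to both distributions leaves their divergence unchanged. As each component is a product,
$$D_{\rm KL}({\rm Law}(Y)\,\|\,p)\ge\sum_{d\in A}H(Y^d|Z)-H(Y|Z).$$
Subadditivity, averaged over the $\ell$-element subsets of $A$, gives $H(Y|Z)\le\frac\ell{\ell+1}\sum_{d\in A}H(Y^d|Z)$. Hence
$$D_{\rm KL}({\rm Law}(Y)\,\|\,p)\ge\frac{H(Y|Z)}\ell\ge\frac{\ell\log V-\log K}\ell\ge\frac{\log V}{2(r+1)}.$$

Let $U_n$ be the number of revealed coordinates of $X_n$, and put $M_n=U_{n-1}-U_n\sim{\rm Bin}(D,\pi_n)$. Their joint law does not depend on $k$. By (1) and the chain rule,
$$\mathcal G(K,N;q^{(k)})\ge\frac{\log V}{2(r+1)}\sum_n\mathbb Q(U_n=k-r-1,\ M_n=r+2).$$
When $M_n=r+2$, exactly one $k\in\{1,\dots,D\}$ satisfies $U_n=k-r-1$. Averaging over $k$ and using (12), we conclude that
$$\max_k\mathcal G(K,N;q^{(k)})\ge\frac{\log V}{2(r+1)}\cdot\frac N{eD}\binom D{r+2}(eN)^{-(r+2)}\ge c_r\Big(\frac DN\Big)^{r+1}\log V.\qquad∎$$
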